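\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Disc}{\mathbb{D}}

\title{A Universal Randomized Algorithm for Sparse Transform Analysis:\\
Signals that Solve an Unknown Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sublinear algorithm for signals $S$ on $[0,1]$ that are close to a solution $f$ of an unknown linear differential equation of order $B$, whose coefficients are polynomials of degree $D$ and size $N$. In time $\poly(B,D,\log N,1/\epsilon,\log(1/\delta))$ it returns an explicit representation $R$ that, with probability $1-\delta$, has $L^2$ error at most $(1+\epsilon)\|S-f\|+1/N$ outside a set of measure $\epsilon$. The noise is arbitrary, nothing is assumed to be separated, and the exceptional set cannot be avoided. Constant coefficients correspond to sparse Fourier analysis. The same algorithm handles sparse expansions in Jacobi, Hermite, Laguerre, Bessel and prolate functions, in chirps and Gabor atoms, and in any mixture of these, without being told the family. It rests on a new WKB theorem: away from $\poly(B,D)$ points, every such equation has a local basis of the form amplitude times exponential, with a condition number polynomial in the size of the coefficients. This holds however the characteristic roots cluster.
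\end{abstract}

\section{Introduction}

The signals in this paper are functions $S\in L^2[0,1]$ that can be evaluated at any chosen point at unit cost. If $S$ oscillates at frequencies up to $N$, a grid needs about $N$ points to resolve it. Far fewer samples suffice when $S$ is close to a sum of $B\ll N$ tones,
\begin{equation}\label{eq:tones}
f(t)=c_1e^{i\omega_1t}+\dots+c_Be^{i\omega_Bt}.
\end{equation}
For discrete signals, the algorithms of \cite{Mansour,GGIMS} find a good approximation in time $\poly(B,\log N)$. Zou, Gilbert, Strauss and Daubechies \cite{ZGSD} made the second of these practical, under the name RA$\ell$SFA. They viewed it as one member of a family, RA$\ell$STA, of algorithms for sparse analysis in other bases and collections of bases.

That family has grown one transform at a time. The Fourier case now has nearly optimal algorithms \cite{HIKP}, and it extends to real frequencies with a gap \cite{PS} and without one \cite{CKPS}. There is a sublinear algorithm for a given Jacobi transform, under a separation condition on the support \cite{GGRRW}. For chirps, the differencing method \cite{PP} forms products whose length is exponential in the degree of the phase, and chirplet pursuit \cite{CCH} reads the whole signal. Generalized Prony methods treat eigenfunctions of a known operator \cite{PPl} and piecewise solutions of differential equations \cite{Bat}. They work from derivatives or moments, and do not compete with the best approximation under arbitrary noise.

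The sum \eqref{eq:tones} solves a differential equation of order $B$ with constant coefficients. All the other signals just mentioned solve an equation
\begin{equation}\label{eq:ode}
a_B(t)y^{(B)}+\dots+a_1(t)y'+a_0(t)y=0
\end{equation}
with polynomial coefficients, at least for the classical choices of operator. Our main result, Theorem \ref{thm:main}, is that this property alone gives a sublinear algorithm with relative error $1+\epsilon$. The algorithm is not given the equation. We know of no earlier sublinear algorithm for this class of signals.

The main obstacle is that one must first show that the solutions of \eqref{eq:ode} have short explicit descriptions. Classical WKB theory \cite{Fed,Wasow} describes a fixed family of equations as a parameter tends to infinity, with constants that depend on the family. The frequency-independent solvers of \cite{AB} assume distinct characteristic roots. We need bounds that are uniform over all equations and polynomial in the order, although the roots may form nested clusters at many scales. Theorem \ref{thm:wkb} provides them without separating the clusters at all. We choose a basis of solutions that is orthogonal at two complex points. The projections onto its elements solve another differential equation, and a maximum principle for that equation keeps them bounded between the two points.

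Several tools come from earlier work. Our maximum principle freezes coefficients, as in the theory of operators of constant strength \cite[Ch.~13]{Hor}. Passing to endomorphisms in order to see differences of exponents is standard for $p$-adic equations \cite{Ked}. Greedy pursuit, group testing and multi-step estimation follow \cite{GGIMS,ZGSD}. To link local frequency estimates we pass an algebraic curve through them, as in Sudan's list decoder \cite{Sudan}. For noisy real data, a list of global polynomials may have to be exponentially long \cite{AK,KKP}, so we extract piecewise polynomials from the curve.

\textbf{A Motivating Example.} The application behind \cite{ZGSD} is multiscale simulation, in which a solution is replaced by a few Fourier modes. A slowly varying medium can defeat this. The solutions of $y''+N^2(1+t)y=0$ have local frequency $N\sqrt{1+t}$, and their energy is spread over a number of Fourier modes proportional to $N$. A medium that carries several coupled waves gives an equation of higher order, with turning points and nearly equal wave speeds. By Theorem \ref{thm:main}, such a field can still be acquired from $\poly(\log N)$ noisy measurements, with no knowledge of the medium.

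\textbf{Notation and Terminology.} We write $\|\cdot\|$ for the norm of $L^2[0,1]$. For an interval $J$ we put $\langle F,G\rangle_J=|J|^{-1}\int_JF\overline G$ and $\|F\|_J^2=\langle F,F\rangle_J$. Vectors have the Euclidean norm $|\cdot|$ and matrices the operator norm. The disc with center $x$ and radius $r$ is $\Disc(x,r)$. Samples of $S$, arithmetic operations, comparisons, rounding, exponentials and uniform random numbers have unit cost. For a polynomial $g$ of degree at most $D$ we use the Markov and Nikolskii inequalities,
\[
\sup_J|g'|\le 2D^2|J|^{-1}\sup_J|g|,\qquad \sup_J|g|\le (D+1)\|g\|_J .
\]
By Taylor expansion, the first of these gives
\begin{equation}\label{eq:grow}
|g(z)|\le e^{2D^2\dist(z,[0,1])}\sup_{[0,1]}|g|\qquad(z\in\mathbb C).
\end{equation}

\textbf{Organization.} Section 2 gives the signal class, examples and the two theorems. Section 3 contains the algorithm and all proofs.

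\section{Test Signals and Main Results}

\subsection{The Signal Class}

\begin{definition}
Let $B,D\ge1$ and $N\ge2$ be integers. Equation \eqref{eq:ode} has \emph{type} $(B,D,N)$ if the $a_k$ are complex polynomials of degree at most $D$, with $\sup_{[0,1]}|a_B|=1$ and $\sup_{[0,1]}|a_k|\le N$. A \emph{solution} is a function on $[0,1]$ that satisfies the equation away from the zeros of $a_B$; no matching is required at these zeros. The class $\mathcal H(B,D,N)$ consists of the sums $f_1+\dots+f_s$ in which $f_i$ solves an equation of type $(B_i,D,N)$, with $\|f_i\|\le N$ and $\sum B_i\le B$.
\end{definition}

Table \ref{tab:ex} lists some possible summands. A $B$-term expansion drawn from any of its rows lies in $\mathcal H(2B,D,N)$, with $N$ polynomial in the parameters and in the norms of the terms. Multiplying an equation by $(t-a)(t-b)$ allows its solution to be cut off to $[a,b]$. Thus windowed atoms and piecewise polynomials are included, with unknown endpoints. The class also contains solutions of irreducible equations of high order, which come with no decomposition into atoms.

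\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Signal & Equation\\ \hline
Tones and damped tones & $y'=\lambda y$\\
Chirps and Gabor atoms $Ae^{\Lambda}$ ($A,\Lambda$ polynomials) & $Ay'=(A'+A\Lambda')y$\\
Jacobi polynomials & $(1-x^2)y''+(a+bx)y'+cy=0$\\
Hermite functions & $y''+(2k+1-x^2)y=0$\\
Laguerre polynomials & $xy''+(\alpha+1-x)y'+ky=0$\\
Bessel functions & $x^2y''+xy'+(k^2x^2-\nu^2)y=0$\\
Prolate spheroidal functions & $(1-x^2)y''-2xy'+(\mu-c^2x^2)y=0$\\ \hline
\end{tabular}
\caption{Examples of summands. Here $x$ is an affine function of $t$, which may differ from term to term.}\label{tab:ex}
\end{table}

\subsection{The Results}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes $B,D,N$, numbers $\epsilon,\delta\in(0,1/2)$, and point access to a signal $S$ with $\|S\|\le N$, and runs in time $\poly(B,D,\log N,1/\epsilon,\log(1/\delta))$. It returns a partition of $[0,1]$ into equal intervals, and a function $R$ given on each interval as a sum $\sum_l c_le^{iQ_l(t)}$ with real polynomials $Q_l$. For every $f\in\mathcal H(B,D,N)$, with probability at least $1-\delta$ there is a set $E$ of measure at most $\epsilon$ such that
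\[
\|S-R\|_{L^2([0,1]\setminus E)}\le(1+\epsilon)\|S-f\|+1/N .
\]
\end{theorem}

Increasing $N$ only enlarges the class, so the cost is also polylogarithmic in the additive error. The set $E$ depends on $f$ and is not part of the output. It is unavoidable: the unit vector $\sqrt N\,\mathbf 1_{[a,a+1/N]}$ belongs to $\mathcal H(1,2,N)$, and for random $a$ it is missed by any $o(N)$ samples with probability $1-o(1)$. If $|S|\le1$, projecting the values of $R$ onto the unit disc gives an error of at most $(1+\epsilon)\|S-f\|+1/N+2\sqrt\epsilon$ on all of $[0,1]$.

The second theorem concerns systems, which include \eqref{eq:ode}.

\begin{theorem}[Uniform WKB basis]\label{thm:wkb}
Let $q\not\equiv0$ be a polynomial and $M$ a $B\times B$ matrix of polynomials, all of degree at most $D$. There is a set $\Sigma\subset\mathbb C$ of at most $7B^{12}D$ points, containing the zeros of $q$, with the following property. Let $0<\sigma\le\min(1,\dist(x,\Sigma))$, and let $H\ge1$ bound $\|M/q\|$ on $\Disc(x,\sigma/2)$. Put
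\[
r=10^{-7}B^{-28}D^{-2}\sigma,\qquad \Gamma=(10^3B^{13}H/\sigma)^{B^4}.
\]
Then on $\Disc(x,r)$ the system $qY'=MY$ has a basis of solutions $Y_j=e^{\Lambda_j}\alpha_j$, with holomorphic scalar functions $\Lambda_j$ and holomorphic vector functions $\alpha_j$, such that
\begin{enumerate}
\item $\Gamma^{-1}\le|\alpha_j|\le1$, and the oscillation of $\Re\Lambda_j$ is at most $H$;
\item every solution $Y=\sum_jc_jY_j$ satisfies $|c_jY_j(z)|\le\Gamma|Y(z)|$ throughout the disc.
\end{enumerate}
\end{theorem}

Gronwall's inequality gives a statement of this kind with $\Gamma$ exponential in $Hr$. Here $r$ does not depend on $H$, and $\log\Gamma$ is polynomial in $B$ and $\log(H/\sigma)$. Consequently, polylogarithmically many Taylor coefficients of $\Lambda_j$ and $\alpha_j$ determine a solution to high accuracy.

\section{Theoretical Analysis and Techniques}

\subsection{Set-up of the Algorithm}

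Let $\mathcal C(B,D,N)$ be the class of \emph{chirp sums} $\sum_{j\le B}A_je^{iP_j}$ on $[0,1]$. Here $A_j$ is a complex polynomial and $P_j$ a real polynomial, both of degree at most $D$, with $|A_j|\le N$ and $|P_j'|\le N$ on $[0,1]$. Theorem \ref{thm:main} follows from two propositions.

\begin{proposition}\label{prop:structure}
One can compute $K_0,D_0,N_0$, with $K_0$, $D_0$ and $\log N_0$ polynomial in $B,D,\log N,1/\epsilon$, such that the following holds. Let $f\in\mathcal H(B,D,N)$, and divide $[0,1]$ into $K_1\ge K_0$ equal intervals. On all but $\epsilon K_1$ of them, $f$ is uniformly within $1/N$ of a function that belongs to $\mathcal C(B,D_0,N_0)$ when the interval is rescaled to $[0,1]$.
\end{proposition}

\begin{proposition}\label{prop:chirp}
Let $\|S\|\le N$ and $\epsilon\le1/2$. Algorithm \ref{alg:total} runs in time $\poly(B,D,\log N,1/\epsilon)$. For every $f\in\mathcal C(B,D,N)$ there is a random set $E$ with $\mathbb E|E|\le7\epsilon$ such that the output satisfies
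\[
\|S-R\|_{L^2([0,1]\setminus E)}\le(1+\epsilon)(\|S-f\|+1/N).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:structure} with $\epsilon_1=\epsilon/10$ and $4N$ in place of $\epsilon$ and $N$. Take $K_1=\lceil\max(K_0,\epsilon_1^{-2}\ln(1/\delta))\rceil$. On each rescaled interval $I$, run Algorithm \ref{alg:total} independently, with parameters $B$, $D_0$, $\max(N_0,4NK_1)$ and $\epsilon_1$.

If $I$ is not one of the excluded intervals, the normalized error outside a set $E_I\subset I$ is at most $(1+\epsilon_1)(\|S-f\|_I+1/(2N))$. Minkowski's inequality combines these estimates into the stated one. The ratios $|E_I|/|I|$ are independent, lie in $[0,1]$, and have mean at most $7\epsilon_1$. By Hoeffding's inequality, $\sum|E_I|\le8\epsilon_1$ with probability at least $1-\delta$. The excluded intervals add at most $\epsilon_1$.
\end{proof}

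The algorithm uses two dyadic partitions of $[0,1]$: a coarse one into $K$ \emph{cells}, and a finer one into \emph{windows} of length $h$. Each cell holds a list of real polynomials, its \emph{carriers}, which approximate the unknown phases. A cutoff $\chi$ vanishes at the ends of every window. All parameters are fixed in Section \ref{sec:iso}.

\begin{algorithm}\label{alg:total}\textsc{Total Scheme}\\
Input: signal $S$ and parameters $B,D,N,\epsilon$. All carrier lists start empty. For $s=1,\dots,s_*$:
\begin{enumerate}
\item On each window, build modes from the carriers by \textsc{Isolation}.
\item On each window, \textsc{Estimate Coefficients} of $\chi S$ in these modes. Call the result $R_s$, and put $F=\chi S-R_s$.
\item For each power of two $\rho\in[1/N,4N/\sqrt\epsilon]$, run \textsc{Group Testing} on $F/\rho$ with final length $h/m_1$. Append its output to the carrier lists.
\end{enumerate}
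Return $R_s$ for a uniformly random $s$.
\end{algorithm}

Sections \ref{sec:two}--\ref{sec:red} prove Theorem \ref{thm:wkb} and Proposition \ref{prop:structure}. The remaining subsections prove Proposition \ref{prop:chirp}.

\subsection{A Two-Point Maximum Principle}\label{sec:two}

The constants in the next lemma do not depend on the size of the coefficients.

\begin{lemma}\label{lem:two}
Let $p(z,\zeta)=\sum_{k=0}^bc_k(z)\zeta^k$, where $b,n\ge1$, $\deg c_k\le n$ and $c_b\not\equiv0$. There is a set $\Sigma$ of at most $3bn$ points with the following property. If $0<\sigma\le\min(1,\dist(x,\Sigma))$, there are points $z_\pm\in\Disc(x,\sigma/4)$ such that every holomorphic solution of $\sum c_kw^{(k)}=0$ on $\Disc(x,\sigma)$ satisfies
\[
|w(z)|\le2(48b^2)^b\,\mathcal J\quad\text{for }|z-x|\le\frac{10^{-6}\sigma}{b^3n^2},
\qquad\text{where }\ \mathcal J=\max_{\pm,\ k<b}|w^{(k)}(z_\pm)|.
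\]
\end{lemma}

\begin{proof}
\emph{Step 1: the roots move slowly.} Choose $|\zeta_0|\le1$ with $p(\cdot,\zeta_0)\not\equiv0$. Let $\tilde p$ be the product of the distinct irreducible factors of $p$ that involve $\zeta$. Let $\Sigma$ consist of the zeros of $c_b$, of $p(\cdot,\zeta_0)$, and of the resultant of $\tilde p$ and $\partial_\zeta\tilde p$ with respect to $\zeta$. There are at most $(2b+1)n$ such points. On $\Disc(x,\sigma)$ we have $p=c_b\prod_{a=1}^b(\zeta-\lambda_a(z))$, with holomorphic functions $\lambda_a$ that omit $\zeta_0$.

A nonconstant $\lambda_a$ is a root of an irreducible factor that is not divisible by any $\zeta-v$, so it takes each value $v$ at most $n$ times. Hence the image of $G=\log(\lambda_a-\zeta_0)$ contains no disc of radius greater than $\pi n$. By Bloch's theorem \cite{Ahl}, the image of $\Disc(z,s)$ contains a disc of radius $s|G'(z)|/4$. Therefore $|G'|\le8\pi n/\sigma$ on $\Disc(x,\sigma/2)$. Put $\gamma=1/(16b^2)$ and $\sigma_1=\gamma\sigma/(100n)$, and write $\lambda_a$ for $\lambda_a(x)$. Then
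\[
|\lambda_a(z)-\lambda_a|<\gamma(1+|\lambda_a|)\qquad(|z-x|\le\sigma_1).
\]

Let $U$ be the union of the open discs $\Disc(\lambda_a,\gamma(1+|\lambda_a|))$. Expand $p=\sum_m(z-x)^mp_m(\zeta)$, and scale $p$ so that $p_0=\sum\pi_j\zeta^j$ is monic. For $\zeta\notin U$, the polynomial $p(\cdot,\zeta)$ has no zero within distance $\sigma_1$ of $x$. Factoring it gives
\begin{equation}\label{eq:strength}
|p_m(\zeta)|\le(n/\sigma_1)^m|p_0(\zeta)|\qquad(\zeta\notin U).
\end{equation}

\emph{Step 2: the two points.} There is a unit complex number $\nu$ with $|\Re(\lambda_a\nu)|\ge|\lambda_a|/(2b)$ for all $a$, since each condition fails for at most a fraction $1/(2b)$ of all directions. Put $\rho=\sigma_1/(9n)$ and $z_\pm=x\pm\rho\nu$. The rhombus
\[
\mathcal R=\{x+\rho\nu(s+it):\ s,t\in\mathbb R,\ |t|\le(1-|s|)/(8b)\}
\]
contains the disc in the statement.

For a connected component $U'$ of $U$, let $\lambda$ be a root of largest modulus in it, and let $b'$ be the number of roots in it. The boundary of $U'$ has length at most $2\pi b'\gamma(1+|\lambda|)$, and $|\zeta-\lambda|\le(1+|\lambda|)/(8b)$ on $\overline{U'}$. Put $z_*=z_+$ if $\Re(\lambda\nu)\ge0$, and $z_*=z_-$ otherwise. For $z\in\mathcal R$ and $s\in[z_*,z]$, the choice of $\nu$ and the shape of $\mathcal R$ give $\Re(\lambda(z-s))\le-|\lambda||z-s|/(4b)$. Since $|z-s|\le1$,
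\begin{equation}\label{eq:decay}
|e^{\zeta(z-s)}|\le3e^{-(1+|\lambda|)|z-s|/(8b)}\qquad(\zeta\in\overline{U'}).
\end{equation}

\emph{Step 3: an estimate for the frozen operator.} Put $g=p_0(\partial)w$ and $\Pi=\prod_a(1+|\lambda_a|)\ge\sum|\pi_j|$. We claim that for every polynomial $P$ of degree less than $b$,
\begin{equation}\label{eq:frozen}
\sup_{\mathcal R}|P(\partial)w|\le\mu\Big(\tfrac32\sup_{\mathcal R}|g|+3^b\,\Pi\mathcal J\Big),
\qquad\mu=\sup_{\partial U}|P/p_0| .
\end{equation}
Write $(p_0(\zeta)-p_0(\eta))/(\zeta-\eta)=\sum_{k<b}\Delta_k(\zeta)\eta^k$, so that $\Delta_k=\sum_{j>k}\pi_j\zeta^{j-k-1}$. Set $v_\zeta=\sum_k\Delta_k(\zeta)w^{(k)}$. Hermite's interpolation formula at the roots of $p_0$ gives
\begin{equation}\label{eq:hermite}
P(\partial)w=\frac1{2\pi i}\oint_{\partial U}\frac{P(\zeta)}{p_0(\zeta)}\,v_\zeta\,d\zeta .
\end{equation}
We also have $v_\zeta'=\zeta v_\zeta+g-p_0(\zeta)w$, and so
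\[
v_\zeta(z)=e^{\zeta(z-z_*)}v_\zeta(z_*)+\int_{z_*}^ze^{\zeta(z-s)}g(s)\,ds-p_0(\zeta)\int_{z_*}^ze^{\zeta(z-s)}w(s)\,ds .
\]
Substitute this into \eqref{eq:hermite}, using on each $\partial U'$ the endpoint of that component. The third term contributes nothing, by Cauchy's theorem. By \eqref{eq:decay}, the second term is at most $24b\sup|g|/(1+|\lambda|)$. Summed over the components, it contributes at most $24b^2\gamma\mu\sup|g|=\frac32\mu\sup|g|$.

For the first term there are two cases. If $|\lambda|\le2$, then $|\zeta|\le3$ and $|\Delta_k|\le3^b\Pi/(1+|\lambda|)$. If $|\lambda|>2$, then $|\zeta|\ge(1+|\lambda|)/2$ on $\overline{U'}$, and we write
\[
\Delta_k(\zeta)=\zeta^{-k-1}p_0(\zeta)-\sum_{j\le k}\pi_j\zeta^{j-k-1}.
\]
The first part again contributes nothing, and the second is at most $2\Pi/(1+|\lambda|)$. Altogether the first term contributes at most $3b^2\gamma\cdot3^b\mu\Pi\mathcal J$. This proves \eqref{eq:frozen}.

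\emph{Step 4: absorption.} Write $p_m=\kappa_mp_0+P_m$ with $\deg P_m<b$. Letting $\zeta\to\infty$ in \eqref{eq:strength} gives $|\kappa_m|\le(n/\sigma_1)^m$, and then $|P_m/p_0|\le2(n/\sigma_1)^m$ on $\partial U$. The differential equation says that $g=-\sum_{m\ge1}(z-x)^mp_m(\partial)w$. By \eqref{eq:frozen},
\[
\sup_{\mathcal R}|g|\le\sum_{m\ge1}9^{-m}\Big(4\sup_{\mathcal R}|g|+2\cdot3^b\,\Pi\mathcal J\Big),
\]
so $\sup_{\mathcal R}|g|\le3^b\Pi\mathcal J/2$. Finally, apply \eqref{eq:frozen} to $P=1$, for which $\mu\le\gamma^{-b}/\Pi$.
\end{proof}

\subsection{Construction of the WKB Basis}

\begin{proof}[Proof of Theorem \ref{thm:wkb}]
Consider the matrix equation
\begin{equation}\label{eq:end}
qX'=MX-XM .
\end{equation}
Listing the entries of $X$ as a vector $\xi$, it reads $q\xi'=M_1\xi$ with a $B^2\times B^2$ matrix $M_1$. Then $q^k\xi^{(k)}=M_k\xi$, where $M_0=I$ and $M_{k+1}=qM_k'-kq'M_k+M_kM_1$. Note that $\deg M_k\le kD$.

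The matrices $M_0,\dots,M_{B^4}$ are linearly dependent over $\mathbb C(z)$. By Cramer's rule, there is a nontrivial relation $\sum e_kM_k=0$ with polynomials $e_k$ of degree at most $B^8D$. Thus every entry of every solution of \eqref{eq:end} satisfies the single equation $\sum e_kq^kw^{(k)}=0$. Its order $b$ lies between $1$ and $B^4$, and its coefficients have degree at most $n=2B^8D$. Apply Lemma \ref{lem:two} to it, and add the zeros of $q$ to $\Sigma$.

Evaluation at $z_+$ and evaluation at $z_-$ define two inner products on the space of solutions of $qY'=MY$ on $\Disc(x,\sigma)$. Choose a basis $Y_1,\dots,Y_B$ that is orthogonal for both. Let $Z_j$ be the $j$th row of the inverse of the matrix $(Y_1,\dots,Y_B)$, and put $X_j=Y_jZ_j$. Then $X_j$ solves \eqref{eq:end}, and $X_j(z_\pm)$ are orthogonal projections.

By Gronwall's inequality, $\|X_j\|\le2$ on $\Disc(z_\pm,\sigma/(4H))$. Cauchy's estimate gives $\mathcal J\le2(4bH/\sigma)^b$ for each entry. Lemma \ref{lem:two} now yields
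\begin{equation}\label{eq:proj}
1\le|Y_j|\,|Z_j|=\|X_j\|\le4B(192b^3H/\sigma)^b\le\Gamma\qquad\text{on }\overline{\Disc(x,r)}.
\end{equation}
Since $c_jY_j=X_jY$, this proves statement 2.

The functions $\varphi=\ln|Y_j|$ and $\psi=\ln|Z_j|$ are subharmonic, and $0\le\varphi+\psi\le\ln\Gamma$ by \eqref{eq:proj}. Let $u$ be the harmonic function on $\Disc(x,r)$ with boundary values $\varphi$. The maximum principle gives $\varphi\le u$ and $\psi+u\le\ln\Gamma$. Hence $u-\ln\Gamma\le\varphi\le u$. Since $|\nabla\varphi|\le H$, the oscillation of $u$ is at most $2rH\le H$. Take $\Lambda_j$ holomorphic with real part $u$, and set $\alpha_j=e^{-\Lambda_j}Y_j$.
\end{proof}

\subsection{From Solutions to Chirp Sums}\label{sec:red}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Replacing $\epsilon$ by $\epsilon/B$ and $N$ by $BN$, we may treat one summand at a time. So let $f$ solve \eqref{eq:ode}, and apply Theorem \ref{thm:wkb} to the companion system for $Y=(f,\dots,f^{(B-1)})$, with $q=a_B$ and $\sigma=\epsilon/(100B^{12}D)$. Divide $[0,1]$ into $\lceil1/r\rceil$ equal blocks. Discard a block if its midpoint is within $\sigma$ of $\Sigma\cup\{0,1\}$. This removes measure at most $\epsilon/2$. Fix a remaining block, with midpoint $x$.

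Let $z\in\Disc(x,\sigma/2)$ and $t_0\in[0,1]$. Every zero $z_i$ of $a_B$ satisfies $|t_0-z_i|\le5|z-z_i|/\sigma$. Hence $|a_B(z)|\ge(\sigma/5)^D$. By \eqref{eq:grow}, we may take $H=1+BNe^{D^2}(5/\sigma)^D$.

Next we bound $Y(t)$ for $t$ in the block. Put $C_B=B^2(2B^2)^{B-1}$ and $s=\sigma/(4HC_B)$. On $[t,t+s]$, Gronwall's inequality shows that $f$ differs from its Taylor polynomial of degree $B-1$ at $t$ by at most $2H|Y(t)|s^B$. The Markov and Nikolskii inequalities for this polynomial give
\[
|Y(t)|\le C_Bs^{1-B}\big(N/\sqrt s+2H|Y(t)|s^B\big),
\]
and so $|Y(t)|\le2C_BNs^{1/2-B}$.

Expand $Y$ in the basis of Theorem \ref{thm:wkb}, and absorb the nonzero coefficients into the exponents. Taking first coordinates, we get $f=\sum_j\beta_je^{\Lambda_j}$ with $|\beta_j|\le1$ on $\Disc(x,r)$. Moreover $e^{\Re\Lambda_j}\le\Gamma^2|Y|$. We can therefore compute a polynomially bounded $\tau\ge\ln(20BN)$ such that $\Re\Lambda_j\le\tau$ on the block.

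For $m\ge1$, the $m$th Taylor coefficient of $\Lambda_j$ at $x$ is at most $2Hr^{-m}$ in modulus. The block lies within $r/2$ of $x$. So Taylor polynomials of degree $d_1=O(\tau+\log H)$ approximate $\beta_j$ and $\Lambda_j$ there within $e^{-2\tau}$. Write them as $\tilde\beta_j$ and $U_j+iP_j$, with $U_j,P_j$ real. This replacement changes each term by at most $4e^{-\tau}$. On the block, $U_j\le\tau+1$ and $|P_j'|\le8H/r$.

Among the $K_1$ intervals, discard also those that straddle two blocks, and those on which some $U_j+\tau$ changes sign. There are at most $\lceil1/r\rceil(Bd_1+1)$ of these, which is at most $\epsilon K_1/2$ for a polynomial choice of $K_0$. On a surviving interval, either $U_j\le-\tau$, and we drop the term, or $|U_j|\le\tau+1$. In the second case we replace $e^{U_j}$ by the first $O(\tau)$ terms of its series in $U_j$, with error at most $e^{-\tau}$. The total error is at most $6Be^{-\tau}\le1/N$. The amplitudes have degree $O(\tau d_1)$ and size $O(e^\tau)$, and rescaling the interval only decreases $|P_j'|$.
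\end{proof}

\subsection{Estimate Coefficients}

We use the standard median-of-means estimate, as in \cite[\S3.2]{ZGSD}, taking medians of real and imaginary parts separately. If $|\phi|=1$ on $J$, then $O(\gamma^{-2}\log(1/\delta'))$ uniform samples determine $\langle F,\phi\rangle_J$ within $\gamma\|F\|_J$, with probability $1-\delta'$. The following is the multi-step procedure of that paper, applied to a system that is only nearly orthonormal.

\begin{algorithm}\textsc{Estimate Coefficients}\\
Input: a window $J$, at most $m$ unimodular functions $\phi_l$ on $J$, and a threshold $\vartheta\in(0,1)$. Start with $R=0$, and repeat $\lceil\log_2(10N^2/(\vartheta\sqrt\epsilon))\rceil$ times:
\begin{enumerate}
\item With $F=\chi S-R$, compute estimates $z_l$ of $\langle F,\phi_l\rangle_J$ within $\vartheta\|F\|_J/(10\sqrt m)$.
\item Replace $R$ by $R+\sum z_l\phi_l$.
\end{enumerate}
Take enough samples that all estimates are accurate with probability at least $1-\epsilon/s_*$.
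\end{algorithm}

\begin{lemma}\label{lem:est}
Suppose that the Gram matrix $\mathbf G$ of the $\phi_l$ satisfies $\|\mathbf G-I\|\le1/4$, that $\|\chi S\|_J\le N/\sqrt\epsilon$, and that all estimates are accurate. Then the final residual has $\|F\|_J\le2N/\sqrt\epsilon$. If $\|F\|_J\ge1/N$, then also $\sum_l|\langle F,\phi_l\rangle_J|^2\le\vartheta^2\|F\|_J^2/4$.
\end{lemma}

\begin{proof}
Write $F=F_\perp+\sum c_l\phi_l$, where $F_\perp$ is orthogonal to the $\phi_l$ and does not change. Initially $|c|\le2N/\sqrt\epsilon$. One step replaces $c$ by $(I-\mathbf G)c$ plus an error of norm at most $\vartheta\|F\|_J/10$. The new vector therefore has norm at most $|c|/2+\vartheta\|F_\perp\|_J/10$. At the end, $|c|\le\vartheta(\|F_\perp\|_J+1/N)/5$. Both claims follow, since the vector of inner products is $\mathbf Gc$.
\end{proof}

Near-orthogonality will come from the next lemma.

\begin{lemma}\label{lem:osc}
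Let $V$ be a real polynomial of degree at most $D$, and let $J$ be an interval with midpoint $t$. Suppose that $V'\not\equiv0$ has no complex zero within distance $\lambda|J|$ of $J$, where $\lambda\ge2D$. Then $|V'-V'(t)|\le(D/\lambda)|V'(t)|$ on $J$. If $|a|\le1$ and $|a'|\le A/|J|$, then
\[
|\langle ae^{iV},1\rangle_J|\le\frac{4+2A}{|J|\,|V'(t)|}.
\]
\end{lemma}

\begin{proof}
On $J$ we have $|V''/V'|\le D/(\lambda|J|)$. This gives the first claim, and also $|V'|\ge e^{-1/4}|V'(t)|$. Integration by parts bounds $|\int_Jae^{iV}|$ by $(2+\frac12+A)/\min_J|V'|$.
\end{proof}

\subsection{Curve Fitting}

Group testing will produce points $(t,y)$, a small fraction of which lie near the graph of an instantaneous frequency $P'$. We need to recover that graph, cell by cell. The loss in precision must not depend on the size of $P'$.

Given $\kappa\in(0,1/2)$, put $L=\lceil C\kappa^{-1}\log(1/\kappa)\rceil$ for a large absolute constant $C$. Let $K$ be the least power of two with $K\ge18L^2D/\kappa$.

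\begin{algorithm}\textsc{Curve Fitting}\\
Input: $L^2D$ points $(t,y)$ with rational coordinates.
\begin{enumerate}
\item Find a nonzero rational polynomial $\Phi(t,y)$, of degree at most $LD$ in $t$ and $L$ in $y$, that vanishes at all the points. Let $\phi(t)$ be its leading coefficient in $y$. Where $\phi(t)\ne0$, let $y_1(t)\le y_2(t)\le\cdots$ be the real parts of the roots of $\Phi(t,\cdot)$.
\item In each of the $K$ cells, take $4D^2+1$ equally spaced nodes, including the endpoints. Skip the cell if $\phi$ vanishes at a node. Otherwise, for each $k$, compute $y_k$ at the nodes within $1$, and output the least squares fit of degree less than $D$ to these values.
\end{enumerate}
\end{algorithm}

Step 1 has more unknowns than equations. Roots of rational polynomials can be approximated in polynomial time \cite{Pan}, so the running time is polynomial in the length of the input.

\begin{lemma}\label{lem:fit}
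Let the points be drawn independently from a distribution $\nu$ under which $t$ is equally likely to lie in each cell. Fix a real polynomial $p$ of degree less than $D$, and $w\ge1$. Call a cell $I$ \emph{lost} if none of its outputs is uniformly within $18DLw$ of $p$ on $I$. Then
\[
\mathbb E\,\nu\{(t,y):\ |y-p(t)|\le w,\ t\text{ lies in a lost cell}\}\le3\kappa .
\]
\end{lemma}

\begin{proof}
Call $(t,y)$ an inlier if $|y-p(t)|\le w$. Expand $\Phi(t,p(t)+z)=\sum_lb_l(t)z^l$, where $\deg b_l\le2LD$, and put
\[
\Psi=\sum_{l\ge1}(2w)^{2l}b_l^2-b_0^2 .
\]
At a sampled inlier, $b_0=-\sum_{l\ge1}b_lz^l$ with $|z|\le w$. So $\Psi(t)\ge0$ there, by Cauchy--Schwarz.

The set $\{\Psi<0\}$ is a union of at most $2LD+1$ intervals. The sets of inliers lying over such unions form a fixed family of VC dimension $v\le6LD$. By the net theorem \cite{BEHW}, a sample of size $O(v\kappa^{-1}\log(1/\kappa))$ meets every member of measure greater than $\kappa$, with probability at least $1-\kappa$. Our sample is large enough, by the choice of $L$. With that probability, the inliers with $\Psi(t)<0$ have measure at most $\kappa$.

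Now suppose that $\Psi(t)\ge0$ and $\phi(t)\ne0$. Then $\Phi(t,\cdot)$ has a root within $4Lw$ of $p(t)$. Otherwise $b_0(t)\neq0$, and factoring gives $|b_l/b_0|\le\binom Ll(4Lw)^{-l}\le(4w)^{-l}$, which forces $\Psi(t)<0$. So $|y_k(t)-p(t)|\le4Lw$ for some $k$.

For $\rho\in(4Lw,5Lw)$, consider the resultants
\[
\Theta_\pm(t)=\operatorname{Res}_z\big(\Phi(t,p(t)\pm\rho+z),\ \Phi(t,p(t)\pm\rho-z)\big),
\]
taken to be $1$ if $\Phi$ does not involve $y$. They have degree at most $4L^2D$. Where $\phi\ne0$, $\Theta_\pm$ vanishes exactly when two roots, possibly equal, have average $p(t)\pm\rho$. Evaluating at one such $t$ shows that $\Theta_\pm\not\equiv0$ for all but finitely many $\rho$; fix such a $\rho$. Since nonreal roots come in conjugate pairs, $y_k(t)=p(t)\pm\rho$ implies $\Theta_\pm(t)=0$.

At most $18L^2D$ closed cells contain a zero of $\phi\Theta_+\Theta_-$, and their measure is at most $\kappa$. On any other cell, each $y_k-p$ is continuous and avoids $\pm\rho$. If the cell contains a point with $\Psi\ge0$, then $|y_k-p|<5Lw$ on the whole cell for some $k$. The corresponding fit differs from $p$ by at most $6Lw\sqrt{4D^2+1}$ in the $\ell^2$ norm over the nodes. By Markov's inequality, the supremum of a polynomial of degree less than $D$ over the cell is at most $4/3$ of its maximum over the nodes. So the cell is not lost. Adding the failure probability to the two measures gives $3\kappa$.
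\end{proof}

\subsection{Group Testing}

Fix $F\in L^2[0,1]$ and $\eta,\beta\in(0,1/2)$. Let $P$ be a real polynomial of degree at most $D$, with $|P'|\le N$ on $[0,1]$. A dyadic interval $J$ is \emph{heavy} if $\|F\|_J\le1/\eta$ and $|\langle F,e^{iP}\rangle_J|\ge\eta$. Let $G(F,P,h')$ be the set of points $t$ such that every dyadic interval of length at most $h'$ containing $t$ is heavy. Put
\[
\gamma=\eta^2/4,\qquad T_0=64\eta^{-4},\qquad\kappa=\frac{\beta}{12T_0\lceil\log_2N\rceil},\qquad T=36DL(T_0+2),
\]
where $L$ and $K$ are determined by $\kappa$ as above. Each round halves the uncertainty in $P'$. It then refits all cells together, so that neither the number of cells nor the length of the lists grows.

\begin{algorithm}\textsc{Group Testing}\\
Input: signal $F$ and a dyadic final length $h'$. Give each cell the list $\{0\}$, and set $\ell=\min(h',2^{-\lceil\log_2N\rceil})$. While $\ell<h'$:
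\begin{enumerate}
\item The \emph{candidates} of a cell are the polynomials $U(s)=Q(s)+\xi s$, with $Q$ in its list, $\xi\in(\gamma/\ell)\mathbb Z$ and $|\xi|\le(T+1)/\ell$.
\item Draw $L^2D$ independent points $(t,y)$ as follows.
\begin{enumerate}
\item Pick a uniformly random dyadic interval $J$ of length $\ell$, and let $t$ be its midpoint.
\item Estimate $\langle F,e^{iU}\rangle_J$ for all candidates of its cell, so that with probability at least $1/2$ all errors are at most $\eta^2\|F\|_J/8$. Keep the candidates whose estimates have modulus at least $\eta/2$.
\item Among their values $U'(t)$, choose a maximal set with gaps greater than $T_0/\ell$. Let $y$ be a random element of this set, or $0$ if it is empty. Clip $y$ to $[-N,N]$ and round it to an integer.
\end{enumerate}
\item Run \textsc{Curve Fitting}. Replace the lists by antiderivatives of its outputs, and double $\ell$.
\end{enumerate}
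Return the lists.
\end{algorithm}

\begin{lemma}\label{lem:group}
There is a number $h_*$, with $1/h_*=\poly(D,\log N,1/\eta,1/\beta)$, such that the following holds for all $h'\le h_*$ and every $P$. The points of $G(F,P,h')$ whose cell $I$ receives no $Q$ with $\sup_I|P'-Q'|\le T/h'$ have expected measure at most $\beta$.
\end{lemma}

\begin{proof}
Call a cell $\ell$-covered if, when the current length is $\ell$, its list contains a $Q$ with $\sup_I|P'-Q'|\le T/\ell$. Every cell is covered at the start, and there are at most $\lceil\log_2N\rceil$ rounds. We condition on the lists at the start of a round.

Call $J$ \emph{clean} if no nonzero difference $U_1'-U_2'$ of candidates of its cell has a zero within $2D\ell$ of $J$. A cell has at most $n_c=L(2(T+1)/\gamma+1)$ candidates. So the intervals that are not clean have total length at most $Kn_c^2D(4D+2)\ell$. Choose $h_*$ so that this is at most $\beta/(2\lceil\log_2N\rceil)$ for $\ell\le h_*$, and so that $h_*\le\gamma/(2D^2KT)$.

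Let $J$ be heavy and clean, in a cell that is $\ell$-covered by $Q$. Suppose that the estimates in step 2(b) are accurate, so that their errors are at most $\eta/8$. Markov's inequality gives $|P''-Q''|\le2D^2KT/\ell$ on the cell. Hence some candidate has $|P'-U'|\le\gamma/\ell$ on $J$. Its correlation with $F$ is at least $\eta-\gamma/(2\eta)=7\eta/8$, so it is kept. One element of the set in step 2(c) therefore leads to $|y-P'(t)|\le w$, where $w=(T_0+2)/\ell$.

Let that set have $k$ elements. The corresponding candidates have correlation at least $3\eta/8$ with $F$. By Lemma \ref{lem:osc}, their exponentials have mutual inner products at most $4/T_0$. Summing these exponentials with suitable unimodular coefficients gives
\[
3\eta k/8\le\eta^{-1}(k+4k^2/T_0)^{1/2},
\]
so $k\le T_0$. Given this $J$, the point $(t,y)$ is thus an inlier for $P'$ with probability at least $1/(2T_0)$.

We have $18DLw=T/(2\ell)$. By Lemma \ref{lem:fit}, the intervals $J$ of this kind whose cells fail to be $2\ell$-covered have expected total length at most $6T_0\kappa$. Every $J$ that meets $G(F,P,h')$ is heavy. So each round increases the expected uncovered measure of this set by at most $\beta/\lceil\log_2N\rceil$.
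\end{proof}

The running time is polynomial in $D$, $\log N$, $1/\eta$, $1/\beta$ and $\log(1/h')$. The numbers $K$, $L$ and $T$ do not depend on $h'$, which allows us to choose the window length last.

\subsection{Isolation}\label{sec:iso}

We now fix the parameters of Algorithm \ref{alg:total}, in order. Let $i_*$ be the number of values of $\rho$ in its step 3, and put
\begin{gather*}
j_*=\lceil\log_2(45BN^2)\rceil,\qquad n=\lceil2j_*/\epsilon+4j_*D^2\rceil,\qquad s_*=\lceil B/\epsilon\rceil,\\
\vartheta=\frac{\epsilon}{5Bn},\qquad\eta=\frac{\vartheta}{12},\qquad\beta=\frac{\epsilon\eta^2}{Bs_*i_*}.
\end{gather*}
Let $m_1$ be the least power of two with $m_1\ge40n/\vartheta$. The values $\eta,\beta$ determine $K,L,T,h_*$. A cell never holds more than $c_*=s_*i_*L$ carriers. Put
\begin{gather*}
n_1=\lceil m_1T\rceil+n+1,\qquad m=(c_*+B)(2n_1+1),\qquad g_0=24mn_1,\\
\Omega=(B+1)g_0(c_*+B),\qquad\lambda=13D\Omega.
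\end{gather*}
Finally, let $h$ be the largest dyadic length with $h\le h_*$ and $K(c_*+B)^2D(2\lambda+2)h\le\epsilon$. All these numbers and their reciprocals are polynomially bounded. Hence so is the running time.

On a window $J$, let $u\in[0,1]$ be the rescaled variable. The cutoff $\chi(u)$ is the convolution of $\mathbf 1_{[\epsilon/2,1-\epsilon/2]}$ with $j_*$ centered box-car filters of width $\epsilon/j_*$ and mass one. This explicit spline takes values in $[0,1]$, is supported in $[0,1]$, and equals $1$ on $[\epsilon,1-\epsilon]$. Its $k$th derivative is at most $(2j_*/\epsilon)^k$ for $k\le j_*$. The \emph{local frequency} of a polynomial $Q$ is $\omega(Q)=hQ'(t)/(2\pi)$, where $t$ is the midpoint of $J$.

\begin{algorithm}\textsc{Isolation}\\
Input: a window and the carriers of its cell.
\begin{enumerate}
\item Join two carriers if their local frequencies differ by at most $(B+1)g_0$. Choose a leader in each connected component.
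\item For each carrier $Q$ with leader $Q_0$, output the \emph{modes} $e^{i(Q_0+2\pi ku)}$ with $k\in\mathbb Z$ and $|\omega(Q_0)+k-\omega(Q)|\le n_1$. Remove repetitions.
\end{enumerate}
\end{algorithm}

Fix $f=\sum A_je^{iP_j}\in\mathcal C(B,D,N)$. The \emph{phases} of a cell are the $P_j$ together with all the carriers that it ever receives. A window is \emph{regular} if no nonzero difference of derivatives of two phases has a zero within $\lambda h$ of it. By the choice of $h$, the other windows have total length at most $\epsilon$. We say that $P_j$ is \emph{found} on a cell $I$ if a current carrier satisfies $\sup_I|P_j'-Q'|\le m_1T/h$.

\begin{lemma}\label{lem:iso}
At any stage, on a regular window $J$, one can assign $2n+1$ modes to each $P_j$ so that the following hold.
\begin{enumerate}
\item These modes and the output of \textsc{Isolation}, without repetitions, have a Gram matrix within $1/4$ of the identity.
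\item The function $\chi f$ is within $1/N$ of their span, in the norm $\|\cdot\|_J$.
\item Each mode of $P_j$ has the form $ae^{iP_j}$, with $|a|=1$ and $|a'|\le10n/h$.
\item If $P_j$ is found, its modes belong to the output of \textsc{Isolation}.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the $P_j$ to the graph, joining each to every current carrier and every $P_i$ whose local frequency is within $g_0$ of its own. A simple path between two carriers through the $P_j$ alone has at most $B+1$ edges, so no two old components merge. Choose leaders in the components that have no carrier. If $P_j$ has leader $Q_0$, let $k_0$ be an integer nearest to $\omega(P_j)-\omega(Q_0)$. The modes of $P_j$ are $e^{i(Q_0+2\pi ku)}$ for $|k-k_0|\le n$. Statement 4 follows from the choice of $n_1$ and $g_0$.

Within a component, local frequencies differ by at most $\Omega$. If $V$ is the difference of two of its phases, Lemma \ref{lem:osc} shows that $dV/du$ stays within $1/2$ of its value at the midpoint. This gives statement 3. It also shows that every mode of any phase $Q$ has the form $ae^{iQ}$, with $|a|=1$ and $|a'|\le7n_1/h$.

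Modes in one component are exactly orthonormal. Phases in different components have local frequencies more than $g_0$ apart. By Lemma \ref{lem:osc}, their modes have inner product at most $(4+28n_1)/(2\pi g_0)\le1/(4m)$. There are at most $m$ modes, which proves statement 1.

For statement 2, write $P_j=Q_0+2\pi k_0u+\mathrm{const}+r(u)$, where $r$ is a polynomial with $|r|\le2$ on $[0,1]$. By \eqref{eq:grow}, $|A_je^{ir}|\le45N$ for complex $u$ within $1/(4D^2)$ of $[0,1]$. Cauchy's estimate and the Leibniz rule bound the $j_*$th $u$-derivative of $\chi A_je^{ir}$ by $45Nn^{j_*}$. The part of its Fourier series with $|k|>n$ therefore has norm at most $45N(2\pi)^{-j_*}\le1/(BN)$. Now sum over $j$.
\end{proof}

\subsection{Analysis of the Total Scheme}

\begin{proof}[Proof of Proposition \ref{prop:chirp}]
Discard the windows that are not regular, those with $\|S\|_J>N/\sqrt\epsilon$, and those on which \textsc{Estimate Coefficients} makes an inaccurate estimate at some stage. Their expected total length is at most $3\epsilon$. Lemmas \ref{lem:est} and \ref{lem:iso} apply to the others. Say that a stage \emph{fails} on such a window $J$ if $\|F\|_J\ge1/N$ and some mode $\psi$ of some $P_j$ has
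\begin{equation}\label{eq:fail}
|\langle F,\psi\rangle_J|>\vartheta\|F\|_J .
\end{equation}

\emph{A stage that does not fail is accurate.} Let $Z$ be the span of all modes in Lemma \ref{lem:iso}, and let $\Pi_Z$ be the orthogonal projection onto it. Suppose that $\|F\|_J\ge1/N$. The two lemmas give
\[
\|\Pi_ZF\|_J^2\le\tfrac43\big(\tfrac14+B(2n+1)\big)\vartheta^2\|F\|_J^2\le\epsilon\|F\|_J^2 .
\]
Since $R_s\in Z$, the norm $\|F-\Pi_ZF\|_J$ is the distance from $\chi S$ to $Z$. This distance is at most $\|S-f\|_J+1/N$. Therefore
\begin{equation}\label{eq:local}
\|F\|_J\le(1+\epsilon)(\|S-f\|_J+1/N).
\end{equation}
The same inequality is trivial when $\|F\|_J<1/N$.

\emph{A stage that fails finds a new phase.} If \eqref{eq:fail} holds, Lemma \ref{lem:est} shows that $\psi$ is not an output of \textsc{Isolation}. So $P_j$ has not yet been found. Step 3 uses a value $\rho$ with $\rho/2<\|F\|_J\le\rho$. Put $\tilde F=F/\rho$. Divide $J$ into $m_1$ equal intervals $J'$, and freeze on each of them the factor $a$ in $\psi=ae^{iP_j}$. This gives
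\begin{equation}\label{eq:sub}
\sum_{J'}\Big|\int_{J'}\tilde Fe^{-iP_j}\Big|\ge\Big(\frac\vartheta2-\frac{10n}{m_1}\Big)h\ge3\eta h .
\end{equation}

Let $G=G(\tilde F,P_j,h/m_1)$. The set $J\setminus G$ is the disjoint union of the maximal non-heavy dyadic subintervals of length at most $h/m_1$. Those with correlation less than $\eta$ contribute at most $\eta h$ to \eqref{eq:sub}. On each of the others, the normalized norm of $\tilde F$ exceeds $1/\eta$. Their total length is thus at most $\eta^2h$, and they contribute at most $\eta h$ by Cauchy--Schwarz. Hence $\int_{G\cap J}|\tilde F|\ge\eta h$, and so $|G\cap J|\ge\eta^2h$.

Apply Lemma \ref{lem:group}, conditionally on $F$, to each triple $(s,\rho,j)$. The windows on which some $P_j$ causes a failure, and is still not found after that stage, have expected total length at most $s_*i_*B\beta/\eta^2=\epsilon$. Discard them too.

\emph{Conclusion.} Carriers are never removed, so at most $B$ stages fail on any remaining window. The randomly chosen stage fails on it with probability at most $B/s_*\le\epsilon$. Let $E$ consist of the discarded windows, the windows on which the chosen stage fails, and the set $\{\chi\ne1\}$. Then $\mathbb E|E|\le7\epsilon$. Outside $E$ we have $F=S-R$, and the claim follows from \eqref{eq:local} by Minkowski's inequality.
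\end{proof}

\section{Conclusion}

Sublinear approximation with relative error $1+\epsilon$, outside a small set, needs neither a group structure nor a known basis. It is enough that the signal be close to a solution of some differential equation of low order and degree. The reason is Theorem \ref{thm:wkb}, which gives every such equation a well-conditioned local basis with short descriptions.

This generality has costs. The output is a piecewise chirp sum of polynomial size, rather than an equation or a list of $B$ basis elements. Samples are taken at real points, and the exponents in the running time are far too large for practice. When the basis is known and \cite{HIKP,CKPS,GGRRW} apply, those algorithms need no exceptional set and remain preferable. A practical version, and an extension of Theorem \ref{thm:wkb} to holonomic systems in several variables, are left open.

\end{document}
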